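\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}

\title{Overparameterization by Depth Alone:\\ Gradient Descent Trains One Qubit to Fit $n$ Labels with $O(n)$ Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single-qubit data re-uploading circuit is a universal approximator whose hidden state has only two complex coordinates. It can be enlarged only by adding layers, and convergence guarantees that rely on width do not apply to it. We prove that gradient descent trains it from random initialization. For any $n$ distinct inputs in any dimension, $L\ge Cn$ layers suffice, where $C$ is an absolute constant. With probability $1-e^{-cL}$, and for all real labels at once, (1) gradient descent on the least-squares loss of the amplitudes reaches zero loss at a geometric rate, (2) its path has length $O(\sqrt{n/L})$, and (3) this remains true if only one angle per layer is trained, so the number of trained parameters is optimal up to a constant factor. The separation of the inputs affects only the scale of the initial weights. We also treat stochastic gradient descent and the cross-entropy loss at depth $O(n)$, and the fidelity loss at depth $O(n^{3/2})$. The main step is a lower bound on the smallest singular value of the Jacobian over a ball in which the Jacobian is far from constant. Its proof combines a drift inequality along the layers, Gaussian smoothing of the parameters, and subharmonicity.
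\end{abstract}

\section{Introduction}

\subsection{Motivation}
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. A single-qubit data re-uploading circuit \cite{ps20,ps21} of depth $L$ processes an input $x\in\R^d$ by the recursion
\begin{equation}\label{model}
V_0(x)=I,\qquad V_l(x)=e^{-\im\varphi_l\sigma_2/2}\,e^{-\im(\langle w_l,x\rangle+b_l)\sigma_3/2}\,V_{l-1}(x),\qquad l=1,\dots,L.
\end{equation}
Its parameters are $\theta=(w_l,b_l,\varphi_l)_{l\le L}\in\R^p$, with $p=(d+2)L$. The output state is the unit vector $\psi(x;\theta)=V_L(x)(1,0)^T\in\C^2$. The prediction is the squared modulus of its first coordinate, $f(x;\theta)=|\psi^{(1)}(x;\theta)|^2\in[0,1]$. In classical terms, this is a network of width three in which every layer rotates the hidden vector by an input-dependent angle.

These circuits approximate continuous functions as $L$ grows \cite{ps21}. Whether gradient descent can find good parameters is a separate question, and to our knowledge it has been open at every depth. Lazy training theory for quantum models lets the number of qubits grow \cite{abedi,girardi}, and its classical counterpart lets the width grow \cite{du,allenzhu}. Recent experiments even show single-qubit circuits failing on targets that they can represent \cite{poppel1}. Can depth alone make this model trainable on arbitrary data? If so, how many layers does a training sample cost? We show that a constant number of layers per sample is enough.

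\subsection{Insights from three length scales}
We first describe the difficulty informally. Every gate acts on every sample, so with $n$ samples the Jacobian of the output states should have singular values of order $\sqrt L$. The initial misfit has norm of order $\sqrt n$. This gives the first scale.

\medskip
\noindent\quad\textbf{Scale I:} \emph{Training moves the parameters a distance of order $\sqrt{n/L}$.}
\medskip

It would suffice to keep the smallest singular value of the Jacobian large on a ball of this radius. The usual way is to show that the Jacobian hardly changes there. Here, changing every angle by about $1/L$ can already rotate an output state, and with it its rows of the Jacobian, by a constant angle.

\medskip
\noindent\quad\textbf{Scale II:} \emph{The Jacobian is nearly constant only over distances below $1/\sqrt L$.}
\medskip

The ratio of these scales is $\sqrt n$ at every depth, so adding layers does not rescue this perturbation argument. We show that the Jacobian, while it changes, retains the anti-concentration it has at a random point.

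\medskip
\noindent\quad\textbf{Scale III:} \emph{The smallest singular value stays of order $\sqrt L$ up to distance $c\sqrt{L/n}$.}
\medskip

The third scale exceeds the first once $L\ge Cn$.

\subsection{Contributions}
\begin{itemize}
\item We bound the Jacobian from below, uniformly on a ball of radius $c\sqrt{L/n}$, for arbitrary distinct inputs. The bound has no logarithmic factors and no dependence on $d$.
\item We deduce that gradient descent and stochastic gradient descent (SGD) fit arbitrary real labels with $O(n)$ layers and $O(n)$ trained parameters. Fewer than $n$ parameters cannot do so.
\item For classification, we prove global convergence with $O(n)$ layers for the cross-entropy loss and with $O(n^{3/2})$ layers for the fidelity loss of \cite{ps20}.
\end{itemize}

\section{Convergence Analysis for Gradient Descent}
Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. We make two assumptions.

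\begin{assumption}[Inputs]\label{a:data}
The inputs $x_1,\dots,x_n\in\R^d$ are distinct and satisfy $\|x_i\|\le1$.
\end{assumption}

\begin{assumption}[Initialization]\label{a:init}
The coordinates of $\theta_0$ are independent. The angles $b_l,\varphi_l$ are uniform on $[0,2\pi)$, and $w_l\sim\Nc(0,s^2I_d)$, where $s>0$ satisfies
\begin{equation}\label{scale}
\max_i\sum_{j\ne i}e^{-s^2\|x_i-x_j\|^2/2}\le\frac12 .
\end{equation}
\end{assumption}

If the inputs are $\Delta$-separated, then every $s\ge\sqrt{2\log(2n)}/\Delta$ satisfies \eqref{scale}. The inputs need not be random or in general position. Equally spaced points on a line are allowed.

Write $\psi_i=\psi(x_i;\theta)$ and $f_i=f(x_i;\theta)$. We identify $\C^2$ with $\R^4$, so that $\psi_i$ lies on the sphere $\mathbb S^3$. Let $\Jc(\theta)\in\R^{4n\times L}$ be the Jacobian of $(\psi_1,\dots,\psi_n)$ with respect to $(\varphi_1,\dots,\varphi_L)$. A vector $r=(r_1,\dots,r_n)$ is \emph{tangent at $\theta$} if $\mathrm{Re}\langle r_i,\psi_i\rangle=0$ for all $i$. Our convergence results all rest on the following theorem.

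\begin{theorem}[Jacobian bound]\label{t:jac}
There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose Assumptions \ref{a:data} and \ref{a:init} hold and $L\ge Cn$. Put
\[
\alpha=c_0\sqrt L,\qquad R=c_0\sqrt{L/n},\qquad \Dc=\{\theta\in\R^p:\|\theta-\theta_0\|\le R\}.
\]
Then, on an event $\Ec$ of probability at least $1-e^{-cL}$,
\begin{equation}\label{jac}
\|\Jc(\theta)^Tr\|\ge\alpha\|r\|\qquad\text{for all }\theta\in\Dc\text{ and all }r\text{ tangent at }\theta .
\end{equation}
\end{theorem}

In the rest of the paper one may train any fixed subset of the parameters that contains $\varphi_1,\dots,\varphi_L$, and gradients refer to that subset. In particular one may train everything, or only these $L$ angles.

Given labels $y_i\in[0,1]$, consider least squares on the amplitudes,
\begin{equation}\label{loss}
\Lc(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad
\ell_i=\frac12\big(\sqrt{f_i}-\sqrt{y_i}\big)^2+\frac12\big(\sqrt{1-f_i}-\sqrt{1-y_i}\big)^2 .
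\end{equation}
Each $\ell_i$ is a squared Hellinger distance, and $\sum_i(f_i-y_i)^2\le2\Lc$. Equivalently, $\ell_i$ is the minimum of $\frac12\|\psi_i-\chi_i\|^2$ over unit vectors $\chi_i$ with $|\chi_i^{(1)}|^2=y_i$. We define $\nabla\ell_i$ by holding any minimizing $\chi_i$ fixed, as is customary in phase retrieval \cite{wge}. This is the ordinary gradient wherever $\ell_i$ is differentiable.

\begin{theorem}[Gradient descent]\label{t:gd}
Suppose Assumptions \ref{a:data} and \ref{a:init} hold and $L\ge Cn$. On the event $\Ec$, for every $y\in[0,1]^n$ and every $0<\eta\le1/(nL)$, the iterates $\theta_{\tau+1}=\theta_\tau-\eta\nabla\Lc(\theta_\tau)$ satisfy
\[
\Lc(\theta_\tau)\le\Big(1-\frac{\eta\alpha^2}{2}\Big)^{\tau}\Lc(\theta_0),\qquad
\sum_{\tau=0}^\infty\|\theta_{\tau+1}-\theta_\tau\|\le\frac{4\sqrt{\Lc(\theta_0)}}{\alpha}\le C\sqrt{\frac nL}.
\]
\end{theorem}

\noindent\textbf{Exact interpolation:} The iterates converge to a circuit with $f(x_i)=y_i$ for all $i$. With $\eta=1/(nL)$, the loss is below $\delta$ after $O(n\log(n/\delta))$ steps. The event $\Ec$ does not involve the labels, so they may be chosen after seeing $\theta_0$.

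\smallskip
\noindent\textbf{The parameter count is optimal:} With $k<n$ trained parameters, the attainable vectors $(f_1,\dots,f_n)$ form a smooth image of $\R^k$, which is a null set in $[0,1]^n$. So $n$ parameters are necessary for any algorithm, and $Cn$ suffice for gradient descent. The same count shows that depth of order $n$ is necessary if the weights $w_l$ are frozen, or if $d$ is bounded.

\smallskip
\noindent\textbf{Training is not lazy:} Let $r$ have $\psi(x_i;\theta)$ in position $i$ and zeros elsewhere. Then $\Jc(\theta)^Tr=0$, while the part of $r$ tangent at $\theta_0$ has norm at least $|f(x_i;\theta)-f(x_i;\theta_0)|$. Hence the rows of sample $i$ satisfy
\[
\|\Jc_i(\theta)-\Jc_i(\theta_0)\|\ge c_0\sqrt L\,|f(x_i;\theta)-f(x_i;\theta_0)| .
\]
Since $\|\Jc_i\|\le\sqrt L/2$, a constant change in a prediction forces a constant relative change in these rows, at any depth.

\smallskip
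Theorem \ref{t:jac} also describes the landscape of other losses, such as $\sum_i(f_i-y_i)^2$.

\begin{corollary}\label{c:land}
Let $\lambda_1,\dots,\lambda_n:[0,1]\to\R$ be functions whose local minima are all global. On $\Ec$, every local minimizer of $\theta\mapsto\sum_i\lambda_i(f_i)$ in the interior of $\Dc$ has value $\sum_i\min\lambda_i$.
\end{corollary}

\section{Convergence Analysis for Stochastic Gradient Descent}
Let $i_0,i_1,\dots$ be independent uniform indices in $\{1,\dots,n\}$, and consider the updates $\theta_{\tau+1}=\theta_\tau-\eta\nabla\ell_{i_\tau}(\theta_\tau)$ for the loss \eqref{loss}.

\begin{theorem}[SGD]\label{t:sgd}
In the setting of Theorem \ref{t:gd}, fix an initialization in $\Ec$ and labels $y\in[0,1]^n$, and let $0<\eta\le c_0^2/(2nL)$. The event $\mathcal S$ that all iterates lie in $\Dc$ has probability at least $1-Cn/L$, and
\[
\E\big[\Lc(\theta_\tau)\mathbf 1_{\mathcal S}\big]\le\Big(1-\frac{\eta\alpha^2}{2n}\Big)^\tau\Lc(\theta_0).
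\]
\end{theorem}

Thus depth proportional to $n$ gives any fixed success probability below one.

\section{Case studies}
We now turn to two standard classification losses. The labels are $y_i\in\{0,1\}$, and $q_i$ denotes the probability of the correct label: $q_i=f_i$ if $y_i=1$, and $q_i=1-f_i$ otherwise. Assumptions \ref{a:data} and \ref{a:init} remain in force.

\subsection{Cross-entropy}
The loss $\Lc_{\rm ce}=-\sum_i\log q_i$ has unbounded curvature, so we choose the step by backtracking. That is, $\eta_\tau$ is the largest of $1,\frac12,\frac14,\dots$ for which the loss decreases by at least $\frac{\eta_\tau}2\|\nabla\Lc_{\rm ce}(\theta_\tau)\|^2$.

\begin{theorem}\label{t:ce}
Let $\delta\in(0,1)$ and $L\ge Cn\sqrt{\log(3/\delta)}$. With probability at least $1-\delta-e^{-cL}$, for all $y\in\{0,1\}^n$, gradient descent with backtracking satisfies
\[
\Lc_{\rm ce}(\theta_\tau)\le4n\log(3/\delta)\Big(1-\frac{c}{n^2\log(3/\delta)}\Big)^\tau .
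\]
\end{theorem}

\subsection{Fidelity}
The loss $\Lc_{\rm fid}=\sum_i(1-q_i)$ was introduced together with the model \cite{ps20}. A sample with $q_i=0$ contributes no gradient, so this loss has saddle points. Our bound on the path length is therefore weaker, and we need more layers.

\begin{theorem}\label{t:fid}
Let $L\ge Cn^{3/2}$ and fix $0<\eta\le1/(5nL)$. With probability at least $1-e^{-cL}$, for all $y\in\{0,1\}^n$, gradient descent on $\Lc_{\rm fid}$ with step $\eta$ converges to a point of zero loss.
\end{theorem}

\section{Prior Art}
\noindent\textbf{Data re-uploading:} The model comes from \cite{ps20}, and the layer \eqref{model} from \cite{ps21}. Its expressive power is studied in \cite{ps21,schuld,yu}. The closest work on training is by Poppel et al.\ \cite{poppel1,poppel2}. In \cite{poppel1} they prove that the single-qubit circuit with a fixed encoding has no spare tangent direction. They also find that gradient descent rarely fits trigonometric polynomials whose degree equals the depth, once the depth is large. This is consistent with our results, which use random frequencies and a constant factor more layers than samples. Representation learning in the related quantum signal processing model is studied in \cite{wangliu}.

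\smallskip
\noindent\textbf{Overparameterized quantum circuits:} Experiments \cite{kiani} and rank computations \cite{larocca} suggest that circuits become trainable when the parameter count passes the dimension of the space being searched. You, Chakrabarti and Wu \cite{you} prove convergence for eigensolvers with frozen Haar-random layers and polynomially many parameters in the dimension. Wiedmann et al.\ \cite{wiedmann} derive convergence for eigensolvers from the hypothesis that the Jacobian is surjective. Theorem \ref{t:jac} proves a quantitative form of that hypothesis for re-uploading circuits, on the region that training visits, within a constant factor of the dimension $3n$. The guarantees of \cite{abedi,girardi} concern lazy training with many qubits.

\smallskip
\noindent\textbf{Width and depth in classical networks:} The guarantees of \cite{du,allenzhu} need width polynomial in $n$ and hold in the lazy regime \cite{chizat}. Linear width suffices in some settings \cite{nguyen,marion}. Bombari, Amani and Mondelli \cite{bombari} reach width $\sqrt n$ and $n$ parameters, up to logarithms, for high-dimensional random inputs. Networks of constant width can memorize separated data by explicit constructions \cite{vardi}, which do not involve gradient descent.

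\smallskip
\noindent\textbf{Techniques:} To pass from a Jacobian bound on a ball to convergence, we use the misfit-plus-path-length potential of Oymak and Soltanolkotabi \cite{os}, under a local form of Polyak's inequality \cite{polyak}. Stopping SGD when it leaves the ball follows \cite{tan,os}. Counting large entries is the small-ball method \cite{km}, and drift inequalities are standard for Markov chains \cite{mt}. Gaussian smoothing of a test vector is the PAC-Bayesian approach to smallest eigenvalues \cite{ac,oliveira}. We smooth the parameters of the nonlinear model as well, and remove that smoothing by subharmonicity. We have not seen this last step elsewhere.

\section{Discussion and future directions}
We have shown that a model of constant width can be trained to fit arbitrary labels with a constant number of layers per sample. Our constants are very large, and the sharp ratio $L/n$ is unknown. For the fidelity loss we do not reach linear depth, and we do not bound the time spent near saddle points. For the squared error on probabilities we prove only Corollary \ref{c:land}. When $d$ is large and the weights are trained, parameter counting leaves room for depth $n/d$ on generic inputs. Finally, we assume exact gradients and study only the training loss. Measurement noise and generalization remain to be addressed.

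\section{Proofs}

\subsection{Notations and definitions}
Norms are Euclidean for vectors and spectral for matrices. Let $Q_2(t)$ and $Q_3(t)$ be the rotations of $\R^3$ by the angle $t$ about $e_2$ and $e_3$. Their entries are entire functions, so $t$ may be complex. For $z\in\C^3$ we use the orthonormal coordinates
\[
z^{\pm}=(z^{(1)}\pm\im z^{(2)})/\sqrt2,\qquad z^0=z^{(3)} .
\]
The rotation $Q_3(t)$ multiplies $z^\pm$ by $e^{\pm\im t}$ and fixes $z^0$.

For $v=(v_1,\dots,v_n)\in(\C^3)^n$, define
\[
T_{w,b}\,v=\big(Q_3(\langle w,x_i\rangle+b)v_i\big)_{i\le n},\qquad
\widehat v(\omega)=\sum_{i=1}^n v_i\,e^{\im\langle\omega,x_i\rangle},\qquad
\Sigma(v)=\sum_{i=1}^n v_i^{(2)} .
\]
We let $Q_2(\varphi)$ act on each $v_i$. For real $w,b,\varphi$, both $T_{w,b}$ and $Q_2(\varphi)$ are unitary, and $v'=T_{w,b}v$ satisfies
\begin{equation}\label{shift}
\widehat{v'}^{\pm}(\omega)=e^{\pm\im b}\,\widehat v^{\pm}(\omega\pm w),\qquad\widehat{v'}^{0}(\omega)=\widehat v^{0}(\omega).
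\end{equation}
Given $u\in\R^{3n}$, set
\[
v_{[1]}=T_{w_1,b_1}u,\qquad v_{[l+1]}=T_{w_{l+1},b_{l+1}}Q_2(\varphi_l)\,v_{[l]},\qquad\xi_l(\theta,u)=\Sigma\big(v_{[l]}(\theta,u)\big).
\]
These quantities are linear in $u$, $2\pi$-periodic in each $b_l$ and $\varphi_l$, and extend to entire functions of $\theta\in\C^p$.

We use the Donsker--Varadhan inequality for a Gaussian shift. If $Z\sim\Nc(0,\Gamma)$ and $G$ is measurable and bounded below, then
\begin{equation}\label{dv}
\E\,G(a+Z)\le\tfrac12(a-a_0)^T\Gamma^{-1}(a-a_0)+\log\E\,e^{G(a_0+Z)}\qquad\text{for all }a,a_0 .
\end{equation}

\subsection{Jacobian proofs (Proof of Theorem \ref{t:jac})}

\subsubsection{Roadmap}
For $a\in\R^3$ write $a\cdot\sigma=\sum_ka^{(k)}\sigma_k$. The standard correspondence between $SU(2)$ and $SO(3)$ gives $V_l(x_i)(a\cdot\sigma)V_l(x_i)^*=(P_{l,i}a)\cdot\sigma$, where
\[
P_{0,i}=I,\qquad P_{l,i}=Q_2(\varphi_l)\,Q_3(\langle w_l,x_i\rangle+b_l)\,P_{l-1,i}.
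\]
Differentiating \eqref{model} gives $\partial V_L/\partial\varphi_l=-\frac{\im}{2}V_LV_l^*\sigma_2V_l$. Therefore
\[
\frac{\partial\psi_i}{\partial\varphi_l}=\frac12H_i\big(P_{l,i}^Te_2\big),\qquad H_i(a):=-\im V_L(x_i)(a\cdot\sigma)(1,0)^T .
\]
The map $H_i$ is an isometry from $\R^3$ onto the tangent space of $\mathbb S^3$ at $\psi_i$. Every tangent vector thus has the form $r=(H_i(u_i))_{i\le n}$ with $\|u\|=\|r\|$. Since $Q_2$ fixes the second coordinate,
\begin{equation}\label{reduce}
\big(\Jc(\theta)^Tr\big)_l=\frac12\sum_{i=1}^n\langle P_{l,i}^Te_2,u_i\rangle=\frac12\,\xi_l(\theta,u).
\end{equation}

We will show that a constant fraction of the $\xi_l(\theta,u)$ are bounded away from zero, for all unit $u$ and all $\theta$ near $\theta_0$. Section \ref{s:fixed} proves this for one $u$ at a random $\theta$. Section \ref{s:smooth} extends it to all nearby pairs $(\theta,u)$ after a small random perturbation. Section \ref{s:remove} shows that the perturbation changes few of the $\xi_l$ appreciably. Section \ref{s:together} combines these facts and enlarges the radius. We begin with the effect of one layer.

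\begin{lemma}\label{l:one}
(a) If $\omega$ is Gaussian with any mean and covariance $t^2I_d$, where $t\ge s$, then for all $a\in\C^n$,
\[
\tfrac12\|a\|^2\le\E\Big|\sum_ia_ie^{\im\langle\omega,x_i\rangle}\Big|^2\le\tfrac32\|a\|^2 .
\]
(b) If $(w,b)$ is distributed as in Assumption \ref{a:init}, then for all $v\in(\C^3)^n$,
\[
\tfrac14\big(\|v^+\|^2+\|v^-\|^2\big)\le\E|\Sigma(T_{w,b}v)|^2\le\|v\|^2 .
\]
If $v$ is real, then also $|\Sigma(T_{w,b}v)|\le\sqrt2\,\|\widehat v(w)\|$.
\end{lemma}

\begin{proof}
The expectation in (a) is a Hermitian form in $a$. Its diagonal entries are one, and its off-diagonal entries have moduli $e^{-t^2\|x_i-x_j\|^2/2}$. Apply \eqref{scale} and Gershgorin's theorem. For (b), equation \eqref{shift} gives
\[
\Sigma(T_{w,b}v)=\frac{e^{\im b}\,\widehat v^{+}(w)-e^{-\im b}\,\widehat v^{-}(-w)}{\sqrt2\,\im}.
\]
The mean of its squared modulus over $b$ is $\frac12(|\widehat v^{+}(w)|^2+|\widehat v^{-}(-w)|^2)$, and (a) applies. For real $v$, the two terms in the numerator are complex conjugates.
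\end{proof}

\subsubsection{A fixed direction at a random point}\label{s:fixed}
For $u\ne0$, let $N(\theta,u)$ be the number of layers $l$ with $|\xi_l(\theta,u)|\ge\|u\|/4$. Second moments alone do not make $N$ large. For equally spaced inputs and constant $v$, the function $\widehat v$ is a Dirichlet kernel, which is small at most frequencies. The next proof shows that the layers break up such peaks.

\begin{lemma}\label{l:fixed}
There is an absolute $\beta>0$ such that $\E\,2^{-N(\theta_0,u)}\le e^{-\beta L}$ for every fixed $u\neq0$, whenever $L\ge Cn$.
\end{lemma}

\begin{proof}
Take $\|u\|=1$. Then $(v_{[l]})$ is a Markov chain on the unit sphere of $\R^{3n}$. One step maps $v$ to $v'=T_{w,b}\tilde v$, where $\tilde v=Q_2(\varphi)v$ and $(\varphi,w,b)$ is fresh.

\smallskip
\noindent\textbf{Step I: a drift inequality.} For $z\in\C^3$ let $F(z)=|z^+|^4+|z^0|^4+|z^-|^4$. We have $F(z)\le\|z\|^4$, with equality only on the three complex lines spanned by $e_3$ and $e_1\pm\im e_2$. None of these lines is invariant under all $Q_2(\varphi)$. The orbit of a unit vector under $Q_2$ is connected, so it cannot lie in their union. By compactness there is an absolute $\rho\in(0,1)$ with
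\begin{equation}\label{spread}
\E_\varphi F(Q_2(\varphi)z)\le\rho^2\|z\|^4\qquad\text{for all }z\in\C^3 .
\end{equation}
Let $\gamma_j=\Nc(0,js^2I_d)$ and $\mu=\sum_{j\ge1}(1-\rho)\rho^{j-1}\gamma_j$. As measures, $\mu*\gamma_1\le\mu/\rho$ and $\gamma_1\le\mu/(1-\rho)$. Define
\[
\Phi(v)=\int\|\widehat v(\omega)\|^4\,d\mu(\omega)\in(0,n^2].
\]
Write $z(\omega)=Q_2(\varphi)\widehat v(\omega)$ for the transform of $\tilde v$. By \eqref{shift},
\[
\Phi(v')=\int\Big(|z^+(\omega+w)|^2+|z^0(\omega)|^2+|z^-(\omega-w)|^2\Big)^2d\mu(\omega).
\]
Expand the square and average over $w$. The three fourth powers contribute at most $\rho^{-1}\int F(z(\omega))\,d\mu(\omega)$. By \eqref{spread}, the mean of this over $\varphi$ is at most $\rho\,\Phi(v)$.

For the cross terms, let $\omega\sim\gamma_j$. Given $\omega$, each of $\omega\pm w$ is Gaussian with covariance $s^2I_d$. Given $\omega-w$, the vector $\omega+w$ is Gaussian with covariance $\frac{4j}{j+1}s^2I_d$. Lemma \ref{l:one}(a) therefore applies twice to each cross term, once conditionally and once unconditionally. The cross terms sum to at most $\frac94(\|\tilde v^+\|^2+\|\tilde v^0\|^2+\|\tilde v^-\|^2)^2\le3$. Hence
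\begin{equation}\label{drift}
\E\,\Phi(v')\le\rho\,\Phi(v)+3 .
\end{equation}

\noindent\textbf{Step II: anti-concentration.} Averaging over $\varphi$ gives $\E(\|\tilde v^+\|^2+\|\tilde v^-\|^2)\ge\frac12$. By Lemma \ref{l:one}(b),
\[
\E\,\Sigma(v')^2\ge\frac18,\qquad\E\,\Sigma(v')^4\le\frac{4\Phi(v)}{1-\rho}.
\]
Let $I$ be the indicator of $|\Sigma(v')|\ge1/4$. The Paley--Zygmund inequality gives $\E I\ge\kappa/\Phi(v)$, where $\kappa=(1-\rho)/1024$.

\smallskip
\noindent\textbf{Step III: iteration.} Set $A=16/((1-\rho)\kappa)$. The arithmetic--geometric mean inequality gives $\frac{1-\rho}2\Phi+\frac{A\kappa}{2\Phi}\ge4$. Writing $\Phi=\Phi(v)$ and using \eqref{drift},
\[
\E\big[2^{-I}(\Phi(v')+A)\big]\le\rho\Phi+3+A-\frac{A\kappa}{2\Phi}\le\Phi+A-\frac{1-\rho}2\Phi-1\le\Big(1-\frac1A\Big)(\Phi+A).
\]
Iterating over $L-1$ steps yields $A\,\E\,2^{-N}\le(1-1/A)^{L-1}(n^2+A)$. For $L\ge Cn$ this proves the lemma with $\beta=1/(2A)$.
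\end{proof}

\subsubsection{All directions and nearby points, after smoothing}\label{s:smooth}
Let $\varepsilon\in(0,\beta/4)$ be a constant to be chosen in Section \ref{s:together}. Until then, $C$ does not depend on $\varepsilon$. Assume $L\ge\max(Cn,n/\varepsilon^3)$. Call a real pair $(\theta,u)$ \emph{admissible} if
\[
\|\theta-\theta_0\|^2\le\varepsilon^3\qquad\text{and}\qquad\|u\|=1 .
\]
Introduce Gaussian vectors, independent of each other and of $\theta_0$:
\[
g\sim\Nc\Big(0,\frac{\varepsilon^2}{L}I_p\Big),\qquad\zeta\sim\Nc\Big(0,\frac{\varepsilon^2}{n}I_{3n}\Big),\qquad h,h'\sim\Nc\Big(0,\frac1LI_p\Big).
\]
We write $\E'$ and $\Pro'$ for averages over these vectors only. After reducing the angles modulo $2\pi$, both $\theta_0+g$ and $\theta_0+h$ satisfy Assumption \ref{a:init} with a larger $s$.

\begin{lemma}\label{l:smooth}
With probability at least $1-e^{-\varepsilon L}$ over $\theta_0$, every admissible pair satisfies
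\[
\E'N(\theta+g,u+\zeta)\ge(\beta-2\varepsilon)L .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:fixed} to $\theta_0+g$, conditionally on $\zeta$. By Markov's inequality, with the stated probability,
\[
\E'\,2^{-N(\theta_0+g,\zeta)}\le e^{-(\beta-\varepsilon)L}.
\]
Fix such a $\theta_0$. Use \eqref{dv} with $G=-N\log2$, shifting $(\theta_0,0)$ to $(\theta,u)$. The quadratic term equals $(L\|\theta-\theta_0\|^2+n)/(2\varepsilon^2)\le\varepsilon L$. The claim follows because $\log2<1$.
\end{proof}

\subsubsection{Removing the smoothing}\label{s:remove}

\begin{lemma}\label{l:remove}
With probability at least $1-e^{-\varepsilon L}$ over $\theta_0$, every admissible pair satisfies
\[
\sum_{l=1}^L\E'\log\Big(1+|\xi_l(\theta+g,u+\zeta)-\xi_l(\theta,u+\zeta)|^2\Big)\le C\varepsilon L .
\]
\end{lemma}

\begin{proof}
For $\vartheta\in\C^p$, $g\in\R^p$ and $u'\in\R^{3n}$, define the following functions of $(\vartheta,g,u')$:
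\[
\delta_l=v_{[l]}(\vartheta+g,u')-v_{[l]}(\vartheta,u'),\qquad D_l=\Sigma(\delta_l),\qquad S_l=\|\delta_l\|^2,\qquad
G=\sum_{l=1}^L\log\Big(1+\frac{\varepsilon|D_l|^2}{S_l+\varepsilon}\Big).
\]
Since $1+|D_l|^2\le\big(1+\frac{\varepsilon|D_l|^2}{S_l+\varepsilon}\big)\big(1+\frac{S_l}{\varepsilon}\big)$, we have
\begin{equation}\label{split}
\sum_l\log(1+|D_l|^2)\le G+\frac1\varepsilon\sum_lS_l .
\end{equation}
We bound both terms at the complex point $\vartheta=\theta+h+\im h'$ and then return to $\theta$.

\smallskip
\noindent\textbf{Step I: the term $G$.} First evaluate at $(\theta_0+h+\im h',g,\zeta)$ with $\theta_0$ random. Condition on $(h',g,\zeta)$, and reveal the layers of the real vector $\theta_0+h$ in order. Let $(w,b)$ be its $l$-th weight and bias. Angles of rotation about a common axis add, so $\delta_l=T_{w,b}\bar\delta_l$, where $\bar\delta_l$ is determined by the first $l-1$ layers. As $T_{w,b}$ is unitary, $S_l=\|\bar\delta_l\|^2$ is determined by those layers too. By Lemma \ref{l:one}(b), the conditional mean of $|D_l|^2$ is at most $S_l$. Successive conditioning gives $\E\,e^G\le(1+\varepsilon)^L$.

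By Markov's inequality, with probability at least $1-e^{-\varepsilon L}$ over $\theta_0$,
\[
\E'\,e^{G(\theta_0+h+\im h',g,\zeta)}\le e^{2\varepsilon L}.
\]
Fix such a $\theta_0$ and an admissible pair. Apply \eqref{dv} to the Gaussian vector $(h,h',g,\zeta)$, shifting $(\theta_0,0,0,0)$ to $(\theta,0,0,u)$. The quadratic term is $L\|\theta-\theta_0\|^2/2+n/(2\varepsilon^2)\le\varepsilon L$. Therefore
\begin{equation}\label{Gbound}
\E'\,G(\theta+h+\im h',g,u+\zeta)\le3\varepsilon L .
\end{equation}

\noindent\textbf{Step II: the terms $S_l$.} Now $\theta$ is fixed. Condition on $u'=u+\zeta$ and consider one sample $i$. Its components in $v_{[l]}(\vartheta,u')$ and $v_{[l]}(\vartheta+g,u')$ result from at most $2L$ elementary rotations,
\[
z_k=A_kz_{k-1},\qquad z_k'=B_kA_kz'_{k-1},\qquad z_0=z_0'=u_i' .
\]
Here $A_k$ is the $k$-th rotation at $\vartheta=\theta+h+\im h'$, and $B_k$ is the additional real rotation caused by $g$. All these matrices are independent.

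The imaginary part $t$ of the angle of $A_k$ is a centered Gaussian of variance at most $2/L$, because $\|x_i\|\le1$. In a fixed orthonormal basis, $A_k$ is diagonal with entries of moduli $e^t,1,e^{-t}$. Hence $\E'\|A_kz\|^2\le e^{4/L}\|z\|^2$ for every fixed $z$, and so $\E'\|z_k'\|^2\le e^8\|u_i'\|^2$. The angle of $B_k$ is a centered Gaussian of variance at most $2\varepsilon^2/L$. Hence
\[
\|\E'B_k-I\|\le\varepsilon^2/L,\qquad\E'\|B_k-I\|^2\le2\varepsilon^2/L .
\]
The difference $d_k=z_k'-z_k$ equals $A_kd_{k-1}+(B_k-I)A_kz'_{k-1}$. Expand its squared norm, average over $B_k$ first, and use $2ab\le a^2+b^2$ on the cross term. This gives
\[
\E'\|d_k\|^2\le\Big(1+\frac{\varepsilon^2}L\Big)\E'\|A_kd_{k-1}\|^2+\frac{3\varepsilon^2}L\E'\|z_k'\|^2\le e^{5/L}\,\E'\|d_{k-1}\|^2+\frac{3e^8\varepsilon^2}{L}\|u_i'\|^2 .
\]
Thus $\E'\|d_k\|^2\le C\varepsilon^2\|u_i'\|^2$ for $k\le2L$. Sum over $i$ and average over $\zeta$, using $\E'\|u+\zeta\|^2=1+3\varepsilon^2$, to obtain
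\begin{equation}\label{Sbound}
\E'\,S_l(\theta+h+\im h',g,u+\zeta)\le C\varepsilon^2 .
\end{equation}

\noindent\textbf{Step III: returning to $\theta$.} For fixed $h,h',g,\zeta$, the function $t\mapsto D_l(\theta+t(h+\im h'),g,u+\zeta)$ is entire on $\C$. Consequently $\log(1+|D_l|^2)$ is subharmonic in $t$, and its value at $t=0$ is at most its mean over $|t|=1$. For each $|t|=1$, the vector $t(h+\im h')$ has the same law as $h+\im h'$. Taking expectations,
\[
\E'\log\big(1+|D_l(\theta,g,u+\zeta)|^2\big)\le\E'\log\big(1+|D_l(\theta+h+\im h',g,u+\zeta)|^2\big).
\]
Sum over $l$ and apply \eqref{split}, \eqref{Gbound} and \eqref{Sbound}.
\end{proof}

\subsubsection{Putting everything together}\label{s:together}
\noindent\textbf{A ball of constant radius.} Suppose the conclusions of Lemmas \ref{l:smooth} and \ref{l:remove} hold, and let $(\theta,u)$ be admissible. If layer $l$ is counted in $N(\theta+g,u+\zeta)$, then $|\xi_l(\theta,u)|\ge1/16$ unless one of the following events occurs:
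\[
\|\zeta\|>\tfrac12,\qquad|\xi_l(\theta,\zeta)|>\tfrac1{32},\qquad|\xi_l(\theta+g,u+\zeta)-\xi_l(\theta,u+\zeta)|>\tfrac1{32}.
\]
The first has $\Pro'$-probability at most $12\varepsilon^2$. The second has probability at most $C\varepsilon^2$, since $\xi_l(\theta,\zeta)\sim\Nc(0,\varepsilon^2)$ by \eqref{reduce}. By Lemma \ref{l:remove} and Markov's inequality, the probabilities of the third sum over $l$ to at most $C\varepsilon L$. Lemma \ref{l:smooth} now gives
\[
\#\{l:|\xi_l(\theta,u)|\ge1/16\}\ge(\beta-C\varepsilon)L .
\]
Fix $\varepsilon$ so small that $C\varepsilon\le\beta/2$. We have shown that for $L\ge Cn$, with probability at least $1-2e^{-\varepsilon L}$,
\begin{equation}\label{const}
\sum_{l=1}^L\xi_l(\theta,u)^2\ge\frac{\beta L}{512}\qquad\text{for all admissible }(\theta,u).
\end{equation}

\noindent\textbf{Enlarging the radius.} Let $L_0=C_1n$ for a large absolute integer $C_1$, and suppose $L\ge L_0$. Split the first $KL_0$ layers into $K=\lfloor L/L_0\rfloor$ consecutive blocks, so that $KL_0\ge L/2$. Call a block good if, viewed as a circuit of depth $L_0$, it satisfies \eqref{const}. The blocks are independent. The probability that at least $K/4$ of them are not good is at most
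\[
2^K\big(2e^{-\varepsilon L_0}\big)^{K/4}\le e^{-cL}.
\]
Let $\Ec$ be the complementary event.

If $\|\theta-\theta_0\|^2\le\varepsilon^3K/4$, then at most $K/4$ blocks have squared displacement above $\varepsilon^3$. On $\Ec$, at least $K/2$ blocks are therefore good and within the radius of \eqref{const}. Consider such a block, starting after layer $m$. Its values $\xi_l(\theta,u)$ are those of the block circuit applied to $(P_{m,i}u_i)_{i\le n}$, a vector of norm $\|u\|$. Since \eqref{const} holds for all unit vectors,
\[
\sum_{l=1}^L\xi_l(\theta,u)^2\ge\frac K2\cdot\frac{\beta L_0}{512}\|u\|^2\ge cL\|u\|^2 .
\]
Together with \eqref{reduce} and $K\ge L/(2C_1n)$, this proves Theorem \ref{t:jac}.\qed

\subsection{Gradient descent proofs (Theorem \ref{t:gd} and Corollary \ref{c:land})}
We record two facts used for every loss. First, move $\theta$ along a line at unit speed. The $2L$ gate angles of a sample change at constant rates whose absolute values sum to at most $\sqrt{3L}$. The product rule and unitarity give
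\begin{equation}\label{smooth}
\|\dot\psi_i\|\le\sqrt L,\qquad\|\ddot\psi_i\|\le L .
\end{equation}
Second, let $\Lambda_1,\dots,\Lambda_n$ be functions on $\mathbb S^3$, smooth near the points $\psi_i$, and let $\operatorname{grad}$ denote the gradient on the sphere. On $\Ec$, the chain rule and \eqref{jac} give
\begin{equation}\label{chain}
\Big\|\nabla\sum_i\Lambda_i(\psi_i)\Big\|^2\ge\alpha^2\sum_i\|\operatorname{grad}\Lambda_i(\psi_i)\|^2\qquad\text{for all }\theta\in\Dc .
\end{equation}

The next lemma is the potential argument of \cite[Theorem 5.2]{os}, in a form that allows variable steps.

\begin{lemma}\label{l:path}
Let $\Lc\ge0$ satisfy $\|\nabla\Lc\|^2\ge\alpha^2\Lc$ on $\Dc$, and let $R\ge4\sqrt{\Lc(\theta_0)}/\alpha$. Suppose the iterates $\theta_{\tau+1}=\theta_\tau-\eta_\tau\nabla\Lc(\theta_\tau)$ satisfy
\begin{equation}\label{armijo}
\Lc(\theta_{\tau+1})\le\Lc(\theta_\tau)-\frac{\eta_\tau}2\|\nabla\Lc(\theta_\tau)\|^2 .
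\end{equation}
Then they stay in $\Dc$, and their total path length is at most $4\sqrt{\Lc(\theta_0)}/\alpha$.
\end{lemma}

\begin{proof}
If the loss is zero, \eqref{armijo} forces the iteration to stop. Otherwise, for $\theta_\tau\in\Dc$, concavity of the square root gives
\[
\sqrt{\Lc(\theta_\tau)}-\sqrt{\Lc(\theta_{\tau+1})}\ge\frac{\eta_\tau\|\nabla\Lc(\theta_\tau)\|^2}{4\sqrt{\Lc(\theta_\tau)}}\ge\frac\alpha4\|\theta_{\tau+1}-\theta_\tau\| .
\]
If $\theta_0,\dots,\theta_\tau\in\Dc$, summing shows that the path up to $\theta_{\tau+1}$ has length at most $4\sqrt{\Lc(\theta_0)}/\alpha\le R$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gd}]
At a point $\theta$, choose the minimizing states $\chi_i$ and let $\Lc_\chi=\sum_i(1-\mathrm{Re}\langle\chi_i,\psi_i\rangle)$. Then $\Lc\le\Lc_\chi$ everywhere, with equal values and gradients at $\theta$. By \eqref{smooth}, $\Lc_\chi$ has an $nL$-Lipschitz gradient. So for any displacement $a$ of the trained parameters,
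\begin{equation}\label{upper}
\Lc(\theta+a)\le\Lc(\theta)+\langle\nabla\Lc(\theta),a\rangle+\frac{nL}2\|a\|^2 .
\end{equation}
This implies \eqref{armijo} for $\eta\le1/(nL)$.

The overlap $o_i=\mathrm{Re}\langle\chi_i,\psi_i\rangle=1-\ell_i$ lies in $[0,1]$. The spherical gradient of the $i$-th term has squared norm $1-o_i^2\in[\ell_i,2\ell_i]$. By \eqref{chain} and \eqref{smooth},
\begin{equation}\label{pl}
\|\nabla\Lc\|^2\ge\alpha^2\Lc\ \text{ on }\Dc,\qquad\|\nabla\ell_i\|^2\le2L\ell_i\ \text{ everywhere}.
\end{equation}
Finally, $\Lc(\theta_0)\le n$, and $4\sqrt n/\alpha\le R$ once $L\ge4n/c_0^2$. Lemma \ref{l:path} gives the path bound, and \eqref{armijo} with \eqref{pl} gives the rate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:land}]
By \eqref{jac}, the map $\theta\mapsto(\psi_i)_{i\le n}\in(\mathbb S^3)^n$ is a submersion on the interior of $\Dc$, and hence open. The map $\psi\mapsto|\psi^{(1)}|^2$ from $\mathbb S^3$ to $[0,1]$ is also open. At a local minimizer, each $f_i$ is therefore a local minimizer of $\lambda_i$.
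\end{proof}

\subsection{SGD proofs (Proof of Theorem \ref{t:sgd})}
Let $\tau_*$ be the first time at which the iterate is outside $\Dc$. Write $\Lc_\tau=\Lc(\theta_\tau)$, and let $\E_\tau$ denote expectation given $\theta_0,\dots,\theta_\tau$. For $\tau<\tau_*$, the bounds \eqref{upper}, \eqref{pl} and $\eta\le\alpha^2/(2nL^2)$ give
\begin{equation}\label{sgdstep}
\E_\tau\Lc_{\tau+1}\le\Lc_\tau-\frac\eta n\|\nabla\Lc(\theta_\tau)\|^2+\eta^2L^2\Lc_\tau\le\Lc_\tau-\frac\eta{2n}\|\nabla\Lc(\theta_\tau)\|^2 .
\end{equation}
Hence $\E[\Lc_\tau\mathbf 1_{\tau<\tau_*}]\le(1-\eta\alpha^2/2n)^\tau\Lc_0$, which implies the stated rate.

It remains to bound the exit probability. Split $\theta_{\tau\wedge\tau_*}-\theta_0$ into the sum of the conditional means of its increments and a martingale $M_\tau$. By Jensen's inequality, \eqref{sgdstep} and \eqref{pl},
\[
\E_\tau\sqrt{\Lc_{\tau+1}}\le\sqrt{\Lc_\tau}-\frac\alpha4\cdot\frac\eta n\|\nabla\Lc(\theta_\tau)\|\qquad(\tau<\tau_*).
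\]
So the conditional means have expected total length at most $4\sqrt n/\alpha$. For the martingale, \eqref{pl} gives
\[
\sup_\tau\E\|M_\tau\|^2\le\frac{2\eta^2L}n\sum_\tau\E[\Lc_\tau\mathbf 1_{\tau<\tau_*}]\le\frac{4\eta nL}{\alpha^2}\le\frac2L .
\]
Doob's inequality yields $\E\sup_\tau\|M_\tau\|\le3/\sqrt L\le3\sqrt n/\alpha$. By Markov's inequality,
\[
\Pro(\tau_*<\infty)\le\frac{7\sqrt n}{\alpha R}\le\frac{Cn}{L},
\]
which completes the proof.\qed

\subsection{Cross-entropy proofs (Proof of Theorem \ref{t:ce})}
We first bound the initial loss. We have $2f_i-1=\langle e_3,P_{L,i}e_3\rangle$. Given all parameters other than $\varphi_L$, this equals $a\cos(\varphi_L+t)$ for some $a\in[0,1]$ and $t\in\R$. Thus $4f_i(1-f_i)\ge\sin^2(\varphi_L+t)$. Since $\E|\sin\varphi_L|^{-1/2}\le2$, we get $\E(f_i(1-f_i))^{-1/4}\le3$.

For all labels, $\Lc_{\rm ce}(\theta_0)\le W:=-\sum_i\log(f_i(1-f_i))$. By convexity, $\E\,e^{W/4n}\le3$. Hence $W\le4n\log(3/\delta)$ with probability at least $1-\delta$. We work on the intersection of this event with $\Ec$.

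On the sphere, $\|\operatorname{grad}q_i\|^2=4q_i(1-q_i)$. Put $X=\sum_i(1/q_i-1)$, so that $X\ge\Lc_{\rm ce}$. By \eqref{chain},
\[
\|\nabla\Lc_{\rm ce}\|^2\ge4\alpha^2X\ge4\alpha^2\Lc_{\rm ce}\qquad\text{on }\Dc,
\]
wherever the loss is finite. Backtracking enforces \eqref{armijo}, and the assumed depth gives $R\ge4\sqrt W/\alpha$. By Lemma \ref{l:path} the iterates stay in $\Dc$.

To bound the step from below, let $Y=\sum_iq_i^{-1/2}$ at the current iterate. By \eqref{smooth}, each $\sqrt{q_i}$ is $\sqrt L$-Lipschitz, and $\|\nabla\Lc_{\rm ce}\|\le2\sqrt LY$. Along a step with $\eta\le1/(16LY^2)$, each $\sqrt{q_i}$ therefore changes by at most $1/(8Y)$ and keeps at least half of its value. On that segment, \eqref{smooth} bounds the second derivative of $-\log q_i$ at unit speed by $16L/q_i$, with $q_i$ taken at the current iterate. These bounds sum to at most $16LY^2$, so such a step is accepted. Thus $\eta_\tau\ge1/(32LY^2)$.

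Since $Y^2\le n(n+X)$, the loss decreases by at least
\[
\frac{\alpha^2X}{16Ln(n+X)}\ge\frac{c\,\Lc_{\rm ce}(\theta_\tau)}{n\,(n+\Lc_{\rm ce}(\theta_\tau))}\ge\frac{c\,\Lc_{\rm ce}(\theta_\tau)}{n^2\log(3/\delta)},
\]
which proves the theorem.\qed

\subsection{Fidelity proofs (Proof of Theorem \ref{t:fid})}
By \eqref{smooth}, the gradient of $\Lc_{\rm fid}$ is $4nL$-Lipschitz, so \eqref{armijo} holds. Let $\operatorname{dist}(t)$ be the distance from $t$ to the integers, which is subadditive and $1$-Lipschitz. On $\Ec$ and for $\theta\in\Dc$, inequality \eqref{chain} gives
\begin{equation}\label{loj}
\|\nabla\Lc_{\rm fid}\|^2\ge4\alpha^2\sum_iq_i(1-q_i)\ge2\alpha^2\operatorname{dist}(\Lc_{\rm fid}).
\end{equation}

Put $G_\tau=\|\nabla\Lc_{\rm fid}(\theta_\tau)\|$. By \eqref{armijo}, the intervals
\[
I_\tau=\big[\Lc_{\rm fid}(\theta_\tau)-\eta G_\tau^2/2,\ \Lc_{\rm fid}(\theta_\tau)\big]
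\]
lie in $[0,n]$ and have disjoint interiors. If $\theta_\tau\in\Dc$ and $t\in I_\tau$, then \eqref{loj} and $\eta\le1/\alpha^2$ give $\operatorname{dist}(t)\le G_\tau^2/\alpha^2$. Therefore
\[
\|\theta_{\tau+1}-\theta_\tau\|=\eta G_\tau\le\frac2\alpha\int_{I_\tau}\frac{dt}{\sqrt{\operatorname{dist}(t)}}.
\]
The integral over $[0,n]$ equals $2\sqrt2\,n$. For $L\ge Cn^{3/2}$ we have $6n/\alpha\le R$. By induction, the iterates stay in $\Dc$ and their path has length at most $6n/\alpha$. They thus converge to a critical point $\theta_\infty\in\Dc$. By \eqref{loj}, every $q_i$ equals $0$ or $1$ there.

Suppose some $q_i=0$ at $\theta_\infty$. All spherical gradients vanish, so the Hessian of $\Lc_{\rm fid}$ is the pullback of the Hessian of $\sum_j(1-q_j)$ on $(\mathbb S^3)^n$. Along the great circle from $\psi_i$ to the correct basis state, $1-q_i=\cos^2t$, which has negative second derivative at $t=0$. By \eqref{jac}, this direction lies in the range of $\Jc(\theta_\infty)$. So the Hessian at $\theta_\infty$ has a negative eigenvalue.

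We now use the following result of Lee et al.\ \cite{lee}. For a $C^2$ function with $B$-Lipschitz gradient and a step $0<\eta<1/B$, the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a Lebesgue null set. Given the frozen parameters, the trained ones have a density, and there are only $2^n$ labelings. Hence, almost surely on $\Ec$ and for every labeling, the limit has $q_i=1$ for all $i$.\qed

\end{document}
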